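\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand\myparagraph[1]{\smallskip\noindent{\it #1.}}

\title{On Learning Ising Models from Low-Order Moments\\ Using Greedy Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an Ising model when the learner sees only its moments up to some order $k$. Order two determines the model, but inverting it is intractable. Order $O(\gamma)$ was recently shown to allow efficient learning, where $\gamma$ is the $\ell_1$ width, and the orders in between were left open. We show that there is a sharp computational threshold at $k=(2/\pi+o(1))\gamma$. Our first main result is an algorithm, built from forward-backward greedy fits of polynomial losses, that recovers all couplings of a model on $p$ nodes from moments of order $\frac{2}{\pi}\gamma+O(\gamma^{2/3})$. It takes $O_\gamma(p^3)$ time and needs the moments only to accuracy $e^{-O(\gamma)}$. Our second main result is that at order $\frac{2}{\pi}\gamma-O(\log\gamma)$ the problem is NP-hard, even with moments of superpolynomial accuracy. In particular, no fixed order is computationally sufficient at all temperatures.
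\end{abstract}

\section{Introduction}

The Ising model is the basic Markov random field over a binary vector $X=(X_1,\ldots,X_p)$, and its couplings encode the conditional independence graph of $X$. Efficient estimators of the couplings typically work on complete configurations. In many experiments, however, only a few sites can be observed together, or only summary statistics are kept. Our concern here is a learner that is given the moments $\E\prod_{i\in T}X_i$ for $|T|\le k$, and nothing else.

\myparagraph{Existing approaches: Full Samples, Sufficient Statistics}
With full samples, one can estimate each neighborhood separately~\cite{RWL,JJR,Bresler,VMLC,KM}. If the absolute values of the parameters at each node sum to at most $\gamma$, then $e^{O(\gamma)}\log p$ samples and polynomial time give the couplings to constant accuracy~\cite{KM}. The exponential dependence is necessary~\cite{SW}. At the other extreme, the moments of order at most two are sufficient statistics, but computing parameters from sufficient statistics is intractable in general~\cite{Montanari,BGS}.

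Less is known between these extremes. On graphs of degree $d$, exhaustive search works with marginals of order $2d+1$~\cite{BMS}. Jayakumar, Shukla, Vuffray, Lokhov and Misra~\cite{JSVLM} recently proved that statistics of order $O(\gamma)$ suffice for efficient learning. They point out that the power of statistics above order two and below this level is not understood. We know of no earlier hardness result for any order $k\ge3$. One obstacle is that these moments are overdetermined, so a reduction cannot choose them freely. It has to compute them for a model whose parameters it does not know.
\emph{Question:} What is the smallest order of moments from which Ising models of width $\gamma$ can be learned in polynomial time?

\myparagraph{General Losses; Greedy Methods}
Jalali, Johnson and Ravikumar~\cite{JJR}, extending Zhang~\cite{Zhang}, analyzed node-wise forward-backward greedy estimation for general losses. In their analysis the iterates stay sparse, and the failure of the last greedy step is combined with a restricted curvature bound to control the parameter error. The loss need not be a likelihood. This suits our problem, because the losses that can be differentiated using low-order moments are polynomials, and the gradient of a polynomial loss at a sparse point involves few moments. It leads to a second question: \emph{How small can the degree of the losses be if the stopping condition is still to identify the couplings?}

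\myparagraph{Our Contributions}
The answer to both questions is $(2/\pi+o(1))\gamma$, assuming $\mathrm{P}\ne\mathrm{NP}$. Theorem~\ref{thr:upper} gives a greedy estimator that uses order $\frac2\pi\gamma+O(\gamma^{2/3})$. Theorem~\ref{thr:lower} shows that no polynomial-time method succeeds at order $\frac2\pi\gamma-O(\log\gamma)$.

The estimator replaces the interaction screening weight $e^{-z}$ of~\cite{VMLC} by a polynomial $a(z)$. This polynomial need not be close to $e^{-z}$. Only the ratio $a(-z)/a(z)$ has to be close to $e^{2z}$, so the relevant problem is \emph{rational} approximation. A second difficulty is that the curvature can be as small as $e^{-\Theta(\gamma)}$, and approximating to that accuracy would increase the leading constant. We use an auxiliary greedy fit to raise the curvature to $e^{-O(\gamma^{1/3})}$. The lower bound starts from the dual of the same approximation problem.

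Several ingredients are borrowed. The constant $2/\pi$ for relative rational approximation of the exponential corresponds to the critical interval length $2\pi$ in~\cite{BRS,RSS}; we prove the quantitative forms that we need. Our greedy step is a fixed-length version of the pairwise Frank--Wolfe step (see~\cite{LJ}), and our outer loop uses the perceptron-style potential of~\cite{KKKS}. Reweighting by powers of a linear form appears in~\cite{BKS}. The reduction uses secret sharing as in private circuits~\cite{ISW}, local simulation as in~\cite{BG}, and two-phase gadgets in the manner of Sly~\cite{Sly}. The proofs below are self-contained.

\section{Review, Setup and Notation}

\subsection{Ising Models}
Let $V=\{1,\ldots,p\}$ and let $\theta^*$ be a symmetric matrix. The Ising model with couplings $\theta^*_{uv}$ and fields $\theta^*_{uu}$ is
\begin{equation}\label{eq:ising}
\mathbb{P}(x)\propto\exp\Big\{\sum_{u<v}\theta^*_{uv}x_ux_v+\sum_u\theta^*_{uu}x_u\Big\},\qquad x\in\{\pm1\}^p .
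\end{equation}
It has \emph{width} at most $\gamma$ if $\sum_v|\theta^*_{uv}|\le\gamma$ for all $u$. Given a node $u$, let $\xb$ denote $x$ with its $u$th entry replaced by $1$. The local field at $u$ is $z^*=\sum_v\theta^*_{uv}\xb_v\in[-\gamma,\gamma]$, and $\mathbb{P}(x_u\mid x_{V\setminus u})\propto e^{x_uz^*}$. For $\gamma\ge1$, each value of a spin thus has conditional probability at least $e^{-3\gamma}$ given the other spins.

Throughout, $\gamma$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Learning from Moments}
Write $x^T=\prod_{i\in T}x_i$. A \emph{$(k,\delta)$-table} for the model is a list of numbers $\widehat m_T$ with
\[
|\widehat m_T-\E x^T|\le\delta\qquad\text{for all } |T|\le k .
\]
The task is to estimate the couplings from $\gamma$ and any such table.

For a multilinear polynomial $F=\sum_TF_Tx^T$, put $\|F\|_A=\sum_T|F_T|$. This norm is submultiplicative and bounds $\max|F|$. If $F$ has degree at most $k$, then $\Ehat F:=\sum_TF_T\widehat m_T$ satisfies
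\begin{equation}\label{eq:table}
|\Ehat F-\E F|\le\delta\|F\|_A .
\end{equation}
The running times of our algorithms count arithmetic operations and table look-ups.

\section{Greedy Algorithm for General Losses}

Our polynomials approximate well only on $[-\gamma,\gamma]$, so we need a forward-backward method that stays in an $\ell_1$ ball. Let $\Ball$ be the unit $\ell_1$ ball and $e_j$ the coordinate vectors. Algorithm~\ref{alg:greedy} stores its iterate as the average of a list of $s$ atoms from $\{0,\pm e_j\}$. The forward step finds the best atom to add, and the backward step finds the best atom to remove.

\begin{algorithm}[ht]
\caption{\small Forward-backward exchange for a loss $\Loss$ on $\Ball$}
\label{alg:greedy}
\begin{algorithmic}
\STATE {\bf Input}: Approximate gradient $\widehat\nabla\Loss$, stopping threshold $\xi\in(0,1)$
\STATE $s\leftarrow\lceil16/\xi\rceil$ and $e^{(1)},\ldots,e^{(s)}\leftarrow0$
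\WHILE{true}
\STATE $c\leftarrow\frac1s\sum_ie^{(i)}$ and $G\leftarrow\widehat\nabla\Loss(c)$
\STATE $e_*\leftarrow\arg\min_{e\in\{\pm e_j\}}\ip{G}{e}$ \hfill\{{\it Forward Step}\}
\STATE $i_*\leftarrow\arg\max_i\ip{G}{e^{(i)}}$ \hfill\{{\it Backward Step}\}
\STATE {\bf if} $\ip{G}{e^{(i_*)}-e_*}\le\xi/2$ {\bf then return} $\widehat c=c$
\STATE $e^{(i_*)}\leftarrow e_*$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sparse Stationarity]\label{thr:general}
Suppose that $\Loss:\Ball\to[0,1]$ is twice differentiable, with $|\partial_i\partial_j\Loss|\le1$ and $\|\widehat\nabla\Loss-\nabla\Loss\|_\infty\le\xi/8$ on $\Ball$. Then Algorithm~\ref{alg:greedy} satisfies:
\begin{itemize}
\item[(a)] {\bf Stopping Size:} Every iterate has at most $s$ nonzero entries, and there are at most $8s/\xi$ exchanges.
\item[(b)] {\bf Stopping Condition:} $\ip{\nabla\Loss(\widehat c)}{\widehat c-c'}\le\xi$ for all $c'\in\Ball$.
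\end{itemize}
\end{theorem}

\begin{proof}
(a) Sparsity is immediate. At an exchange, $\ip{\nabla\Loss(c)}{e^{(i_*)}-e_*}\ge\xi/4$, and $c$ moves by at most $2/s$ in $\ell_1$. The loss therefore drops by at least $\xi/(4s)-2/s^2\ge\xi/(8s)$.

(b) We have $\ip{G}{\widehat c}\le\ip{G}{e^{(i_*)}}$ and $\ip{G}{c'}\ge\ip{G}{e_*}$, so $\ip{G}{\widehat c-c'}\le\xi/2$. Replacing $G$ by the true gradient adds at most $\xi/4$.
\end{proof}

\section{Greedy Algorithm for Ising Models from Moments}\label{sec:upper}

Let $C_0$ be the absolute constant of Lemma~\ref{lem:poly} below, and set
\begin{gather*}
\epsilon=e^{-\gamma^{1/3}},\qquad q=\lceil\gamma^{2/3}\rceil,\qquad \beta=\frac{\epsilon}{2\gamma},\qquad
\rho=e^{-(C_0+3)\gamma}\Big(\frac\beta2\Big)^{2q+2},\\
\kappa=\rho^{1/(q+1)},\qquad\tau=\frac\kappa8,\qquad\alpha=\frac{\tau^2\rho}{2\gamma},\qquad\xi=\frac{\alpha^2}{18},\qquad\delta=\frac\xi8 .
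\end{gather*}
Then $\rho,\alpha,\xi,\delta$ are $e^{-\Theta(\gamma)}$, whereas $\kappa$ and $\tau$ are $e^{-\Theta(\gamma^{1/3})}$. Let $a$ be the polynomial of Lemma~\ref{lem:poly} with $\Lambda=\log(2/\tau)$. It has degree $k_0\le\frac2\pi\gamma+C\gamma^{2/3}$, and
\begin{equation}\label{eq:eta}
\eta(z):=\tfrac12\log\frac{a(-z)}{a(z)}-z\qquad\text{satisfies}\qquad|\eta|\le\tau/2\ \text{ on }[-\gamma,\gamma].
\end{equation}

Algorithm~\ref{alg:ising} treats each node $u$ separately and maintains an estimate $z=\gamma\ip{c}{\xb}$ of $z^*$. If $z=z^*$, then reweighting by $w=a(x_uz)$ makes $x_u$ nearly unbiased given the other spins. For each $v\ne u$, the algorithm tests this under a further weight $f_v^{2q}$, which emphasizes the configurations where $x_v$ is hard to predict linearly. The function $f_v$ is found by fitting the loss
\begin{equation}\label{eq:Lv}
\Loss_v(b)=\frac{\E[w\,f_{v,b}^{2q+2}]}{(2q+2)^2},\qquad f_{v,b}=\frac12\Big(\beta x_v+\sum_{j\ne v}b_j\xb_j\Big),\qquad b\in\Ball .
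\end{equation}
Only the gradients of the losses are evaluated, with $\Ehat$ in place of $\E$.

\begin{algorithm}[ht]
\caption{\small Greedy estimation of couplings from a table of moments}
\label{alg:ising}
\begin{algorithmic}
\STATE {\bf Input}: A $(k,\delta)$-table with $k=k_0+2q+3$
\FOR{$u\in V$}
\STATE $c\leftarrow0$
\WHILE{true}
\STATE $w\leftarrow a(\gamma x_u\ip{c}{\xb})$
\FOR{$v\ne u$}
\STATE Run Algorithm~\ref{alg:greedy} on $\Loss_v$ to get $b$; set $f_v\leftarrow f_{v,b}$ and $g_v\leftarrow x_uwf_v^{2q}$
\STATE Call $v$ \emph{violated} if $\max_j|\Ehat[g_v\xb_j]|>\frac32\tau\,\Ehat[wf_v^{2q}]$
\ENDFOR
\STATE {\bf if} no $v$ is violated {\bf then break}; otherwise pick a violated $v$
\STATE $c\leftarrow$ output of Algorithm~\ref{alg:greedy} on $\Loss(c')=\frac19\E\big(\ip{c'-c}{\xb}-\alpha g_v\big)^2$
\ENDWHILE
\STATE {\bf Output} $\widehat\theta_{uv}=\gamma c_v$ for $v\ne u$
\ENDFOR
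\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sufficient Order]\label{thr:upper}
Let the model \eqref{eq:ising} have width at most $\gamma$. Algorithm~\ref{alg:ising} uses a $(k,\delta)$-table with
\[
k\le\frac2\pi\gamma+C\gamma^{2/3},\qquad\delta\ge e^{-C\gamma},
\]
and runs in time $e^{C\gamma^2}p^3$. With $\epsilon=e^{-\gamma^{1/3}}$, its output satisfies:
\begin{itemize}
\item[(a)] {\bf Error Bound:} $|\widehat\theta_{uv}-\theta^*_{uv}|<\epsilon$ for all $u\ne v$.
\item[(b)] {\bf No False Exclusions or Inclusions:} If every nonzero coupling has magnitude at least $2\epsilon$, then $\{(u,v):|\widehat\theta_{uv}|\ge\epsilon\}$ is the edge set.
\end{itemize}
\end{theorem}

\begin{proof}
The argument uses the lemmas of Section~\ref{sec:lemmas}. We first check that Theorem~\ref{thr:general} applies, and then bound the number of rounds.

\myparagraph{Noise Level}
Lemma~\ref{lem:poly} gives $\|w\|_A\le1$, and clearly $\|f_{v,b}\|_A\le1$. Hence both losses take values in $[0,1]$ and have second partial derivatives bounded by $1$. Each first partial derivative is the expectation of a polynomial of degree at most $k_0+2q+3$ and norm at most $1$. The same is true of the two expectations in the test. By \eqref{eq:table}, all are computed to within $\delta=\xi/8$, so Theorem~\ref{thr:general} applies to every call.

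\myparagraph{Number of Rounds}
Let $y=\ip{c}{\xb}$ and $y^*=z^*/\gamma$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb{P})$. If $v$ is violated, Lemma~\ref{lem:progress} gives $\E[g_v(y^*-y)]\ge\alpha$. Since $|g_v|\le1$, the function $\widetilde y=y+\alpha g_v$ satisfies $\|\widetilde y-y^*\|^2\le\|y-y^*\|^2-\alpha^2$. Let $y'$ be the next iterate. Theorem~\ref{thr:general}(b) gives $\frac29\E[(y'-\widetilde y)(y'-y^*)]\le\xi$. Therefore
\[
\|y'-y^*\|^2\le\|\widetilde y-y^*\|^2+2\E[(y'-\widetilde y)(y'-y^*)]\le\|y-y^*\|^2-\alpha^2/2 .
\]
Initially $\|y-y^*\|\le1$, so there are at most $2/\alpha^2$ updates for each node.

\myparagraph{Running Time}
There are $e^{O(\gamma)}p^2$ calls to Algorithm~\ref{alg:greedy} in all, and each evaluates $e^{O(\gamma)}p$ partial derivatives. By Theorem~\ref{thr:general}(a), each evaluation expands a polynomial of degree at most $k$ in $O(s)=e^{O(\gamma)}$ variables. This costs $e^{O(\gamma^2)}$.

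When the loop stops, no $v$ is violated, and Lemma~\ref{lem:stop} gives (a). Part (b) follows from (a).
\end{proof}

\noindent{\it Remarks.} By Hoeffding's inequality, $e^{O(\gamma)}\log p$ samples yield the required table with high probability, so the sample size has the same form as with full access to the data. For an error $\epsilon'<\epsilon$, one can run the algorithm with the larger width bound $\log^3(1/\epsilon')$. The guarantee concerns the couplings, and we make no claim about the fields.

\subsection{Lemmas for Theorem~\ref{thr:upper}}\label{sec:lemmas}
The proofs are in Appendices~\ref{app:greedy} and~\ref{app:approx}.

\begin{lemma}[Screening Polynomial]\label{lem:poly}
There is an absolute constant $C_0$ with the following property. For $\log\gamma\le\Lambda\le\gamma$, there is a real polynomial $a(z)=\sum_ia_i(z/\gamma)^i$ of degree at most $\frac2\pi\gamma+C_0\sqrt{\gamma\Lambda}$, with $\sum_i|a_i|\le1$, such that
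\[
a(z)\ge e^{-C_0\gamma}\quad\text{and}\quad\Big|\tfrac12\log\frac{a(-z)}{a(z)}-z\Big|\le e^{-\Lambda}\qquad\text{for }|z|\le\gamma .
\]
\end{lemma}

The next three lemmas refer to one round at node $u$. Put $\Delta_j=\theta^*_{uj}-\gamma c_j$ and $D=\ip{\Delta}{\xb}=z^*-z$. Put $N_v=\E[wf_v^{2q}]$ and $\E_vF=\E[wf_v^{2q}F]/N_v$.

\begin{lemma}[Restricted Curvature]\label{lem:curv}
We have $N_v\ge\rho$. If $|\Delta_v|\ge\epsilon$, then $\E_vD^2\ge4\gamma^2\kappa$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
If $v$ is violated, then $\E[g_vD]\ge\tau^2\rho/2=\gamma\alpha$.
\end{lemma}

\begin{lemma}[Stopping Error Bound]\label{lem:stop}
If $v$ is not violated, then $|\Delta_v|<\epsilon$.
\end{lemma}

\section{Hardness Below the Threshold}

\begin{theorem}[Necessary Order]\label{thr:lower}
There is an absolute constant $C$ with the following property. Fix $\gamma\ge C$ and a positive integer $k\le\frac2\pi\gamma-C\log\gamma$. There is $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm estimates all couplings to within $1/3$ from every $(k,2^{-p^c})$-table of every Ising model of width at most $\gamma$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
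\end{theorem}

\begin{proof}
The construction combines the three lemmas of Section~\ref{sec:lemmas2}. Two spins $x_1,x_2$ will have a common cause that is invisible at order $k$ (Lemma~\ref{lem:ghost}). The sign of the correlation that it induces depends on whether a formula is satisfiable, and the coupling $\theta^*_{12}$ compensates for this sign. The formula is evaluated by constraints whose local marginals are known (Lemma~\ref{lem:sim}). These constraints are enforced at bounded width (Lemma~\ref{lem:gadget}).

Let $\varphi$ be a Boolean formula of size $n$, with $\#\varphi$ satisfying assignments. Put $b=+1$ if $\#\varphi=0$ and $b=-1$ otherwise. We compute, without knowing $b$, a table for a model with
\[
\theta^*_{12}=K_b,\qquad\text{where}\quad K_{+}=0,\quad K_-=\log(17/8)>3/4 .
\]
An estimate to within $1/3$ then decides satisfiability. Implied constants in this proof may depend on $\gamma$.

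\myparagraph{Two Laws with Equal Marginals}
Let $\lambda=\lfloor\gamma/3\rfloor$. Apply Lemma~\ref{lem:ghost} with $\Gamma=\gamma-3$ to get $t,J,\pi_\pm$. Since $tJ\le\gamma-2$, we may take $t$ so large that
\begin{equation}\label{eq:width}
\operatorname{artanh}\Big(\frac{\tanh J}{\tanh(\lambda/2)}\Big)\le\frac{\gamma-1}{t}\le1 .
\end{equation}
For $y=(y',y'')\in\{\pm1\}^{2t}$, define
\[
\Pi_b(y)=\sum_{s=\pm1}\pi_s(y')\pi_{bs}(y''),\qquad
H_b=K_bx_1x_2+Jx_1\sum_iy'_i+Jx_2\sum_iy''_i .
\]
Let $R_b$ be the law of $(x_1,x_2,y)$ proportional to $\Pi_b(y)e^{H_b}$. For $|S'|,|S''|\le k$, Lemma~\ref{lem:ghost} gives
\[
\sum_y\Pi_b(y)e^{H_b}(y')^{S'}(y'')^{S''}=M(x_1,S')M(x_2,S'')\cdot e^{K_bx_1x_2}\sum_{s=\pm1}2^{s(x_1+bx_2)} .
\]
The last sum equals $\sqrt{17/2}\,(17/8)^{bx_1x_2/2}$, so the right side does not depend on $b$. Hence $R_+$ and $R_-$ give the same joint law to $x_1$, $x_2$ and any $k$ coordinates of $y$.

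\myparagraph{The Logical Model}
Build a circuit with inputs $(y,\omega)$ for which the number of accepted $\omega$ is
\[
\Pi_+(y)+4^n\,\#\varphi\,\Pi_-(y).
\]
To do so, let $\omega$ consist of a sign, a positive index $i$, an assignment, and $2n$ further bits. Accept if the sign is $+$, $i\le\Pi_+(y)$, and all remaining bits are zero. Also accept if the sign is $-$, $i\le\Pi_-(y)$, and the assignment satisfies $\varphi$. The circuit does not depend on $b$.

Lemma~\ref{lem:sim} turns the circuit into a quadratic polynomial $P$ in $n_1=\mathrm{poly}(n)$ \emph{logical} spins $\sigma$, which include $y$. With $A=n_1+2n$, let
\[
\nu(x_1,x_2,\sigma)\propto e^{H_b}\,2^{-AP(\sigma)/2}.
\]
The polynomial $P$ has a zero, and its other values are at least $4$. Thus $\nu(P\ne0)=O(4^{-n})$. By Lemma~\ref{lem:sim}(b), $\nu$ is within $O(4^{-n})$ in total variation of the following law $\nu'$: draw $(x_1,x_2,y)$ from $R_b$, and then draw a uniformly random zero of $P$ that extends $y$.

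\myparagraph{The Ising Model}
Up to an additive constant, $-AP$ is a sum of polynomially many terms $s\sigma_i$ and $s\sigma_i\sigma_j$ with $s=\pm1$. Call each such term a \emph{link}. Also call each of the $2t$ terms of $H_b$ involving $y$ a link. Let $r$ be the number of links plus one.

The physical spins are $x_1$, $x_2$, and one copy of the gadget $Q$ of Lemma~\ref{lem:gadget} for each logical spin. Each copy has $r$ terminals and precision $N=3r+n_1+2n+1$. Let $m$ be the terminal mean in that lemma. Put the coupling $K_b$ on $(x_1,x_2)$. Implement each link on terminals of the corresponding copies, using no terminal twice:
\begin{itemize}
\item for $s\sigma_i\sigma_j$, a coupling $h$ between two terminals, with $m^2\tanh h=s/3$;
\item for $s\sigma_i$, a field $h$ on one terminal, with $m\tanh h=s/3$;
\item for $Jx_1y'_i$ or $Jx_2y''_i$, a coupling $h$ from $x_1$ or $x_2$ to one terminal, with $m\tanh h=\tanh J$.
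\end{itemize}
All these parameters have magnitude at most $1$. Gadget spins have width at most $2\lambda+1\le\gamma$. By \eqref{eq:width}, $x_1$ and $x_2$ also have width at most $\gamma$.

Now replace each copy of $Q$ by $\frac12(Q_++Q_-)$, and let $\sigma_i$ be the mixture label of copy $i$. The links and $K_b$ contribute a weight in $[e^{-r},e^r]$. The replacement therefore changes the model by at most $2e^{2r}n_12^{-N}\le4^{-n}$ in total variation.

Up to a constant, a link $e$ contributes the factor $\phi_e=1+(\tanh h)x^e$, where $x^e$ is the product of its physical spins. Let $\E_\sigma$ denote expectation under $\bigotimes_iQ_{\sigma_i}$, with $x_1,x_2$ fixed. The factors $\phi_e$ are independent under $\E_\sigma$. Their means are
\[
1+\tfrac s3\sigma_i\sigma_j\propto2^{s\sigma_i\sigma_j/2},\qquad
1+\tfrac s3\sigma_i\propto2^{s\sigma_i/2},\qquad
1+x_1y'_i\tanh J\propto e^{Jx_1y'_i},
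\]
and likewise for $x_2$. So after the replacement, $(x_1,x_2,\sigma)$ has law exactly $\nu$.

\myparagraph{Computing the Table}
Fix a set $T$ of at most $k$ physical spins. Lemma~\ref{lem:gadget}(b) assigns a terminal to each gadget spin in $T$. Let $E_T$ be the set of links at these terminals. The factors of all other links are independent of $x^T\prod_{e\in E_T}\phi_e$ under $\E_\sigma$, so they cancel. The conditional mean of $x^T$ given $(x_1,x_2,\sigma)$ is thus
\[
F_T=\E_\sigma\Big[x^T\prod_{e\in E_T}\phi_e\Big]\Big/\prod_{e\in E_T}\E_\sigma\phi_e .
\]
Each gadget spin in $T$ brings in the label of its own copy and the labels of at most one link at that copy. By Lemma~\ref{lem:sim}(a), these labels lie in one cell. Hence $F_T$ is a function of $x_1$, $x_2$ and at most $k$ cells. It does not involve $K_b$, and by Lemma~\ref{lem:gadget}(c) it can be computed to within $O(4^{-n})$.

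By Lemma~\ref{lem:sim}(c), the conditional mean of $F_T$ under $\nu'$ given $(x_1,x_2,y)$ is a computable function of $x_1$, $x_2$ and at most $k$ coordinates of $y$. Its expectation is the same under $R_+$ and $R_-$, and we evaluate it under $R_+$. This gives $\E x^T$ to within $O(4^{-n})$ in deterministic polynomial time, whatever the value of $b$.

Finally, $p=\mathrm{poly}(n)$, so the table has polynomially many entries, and the error is at most $2^{-p^c}$ for some $c>0$ and all large $n$.
\end{proof}

\noindent{\it Remarks.} Theorems~\ref{thr:upper} and~\ref{thr:lower} determine the leading term of the threshold but not the second-order term. The hard instances have bounded width and unbounded degree. As in~\cite{Montanari,BGS}, the input consists of approximate population moments; the theorem does not address algorithms that decode individual samples from exact empirical moments.

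\subsection{Lemmas for Theorem~\ref{thr:lower}}\label{sec:lemmas2}
The proofs are in Appendices~\ref{app:approx} and~\ref{app:gadgets}.

\begin{lemma}[Invisible Field]\label{lem:ghost}
There is an absolute constant $C_1$ with the following property. Let $\Gamma\ge2$ and $0\le k<\frac2\pi\Gamma-C_1\log\Gamma$. For every sufficiently large $t$, there are $J$ with $e^J$ rational and $tJ\in[\Gamma,\Gamma+1]$, nonzero functions $\pi_\pm:\{\pm1\}^t\to\mathbb{Z}_{\ge0}$, and numbers $M(x,S)$, such that
\[
\sum_y\pi_s(y)\,e^{xJ\sum_iy_i}\,y^S=2^{sx}M(x,S)\qquad\text{for all }s,x\in\{\pm1\},\ |S|\le k .
\]
\end{lemma}

\begin{lemma}[Local Simulation]\label{lem:sim}
Fix $k$. From a Boolean circuit with inputs $(y,\omega)$, one can construct in polynomial time a list $\sigma$ of $\pm1$ variables that includes $y$, a cover of $\sigma$ by \emph{cells} of size $O_k(1)$, and a multilinear quadratic $P(\sigma)$ with polynomially bounded integer coefficients, such that:
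\begin{itemize}
\item[(a)] Every monomial of $P$ lies in a cell, and every value of $P$ is $0$ or at least $4$.
\item[(b)] The number of zeros of $P$ extending $y$ is the number of accepted $\omega$, times a positive constant independent of $y$.
\item[(c)] Fix at most $k$ cells. Under a uniformly random zero extending $y$, their joint law depends only on a fixed set of at most $k$ coordinates of $y$, and is computable in polynomial time.
\end{itemize}
\end{lemma}

\begin{lemma}[Two-Phase Gadget]\label{lem:gadget}
Fix an integer $\lambda\ge10$. For all $r,N$, there are an Ising model $Q$ of width at most $2\lambda$ on $\mathrm{poly}(r,N)$ spins, $r$ of which are called \emph{terminals}, and distributions $Q_\pm$, such that:
\begin{itemize}
\item[(a)] $Q$ is within $2^{-N}$ of $\frac12(Q_++Q_-)$ in total variation.
\item[(b)] Under $Q_s$ the terminals are independent with common mean $sm$, where $m\ge\tanh(\lambda/2)$. Each spin is assigned a terminal, and each terminal is assigned itself. Under $Q_s$, any set of spins is independent of the family of terminals assigned to none of its members.
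\item[(c)] Moments of $Q_\pm$ of any fixed order can be computed to within $2^{-N}$ in time $\mathrm{poly}(r,N)$.
\end{itemize}
\end{lemma}

\small
\begin{thebibliography}{99}
\bibitem{BKS} B.~Barak, P.~Kothari and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{STOC}, 2017.
\bibitem{BRS} P.~Borwein, E.~A.~Rakhmanov and E.~B.~Saff. Rational approximation with varying weights I. \emph{Constructive Approximation}, 1996.
\bibitem{Bresler} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.
\bibitem{BGS} G.~Bresler, D.~Gamarnik and D.~Shah. Hardness of parameter estimation in graphical models. In \emph{NIPS}, 2014.
\bibitem{BMS} G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM Journal on Computing}, 2013.
\bibitem{BG} A.~Broadbent and A.~B.~Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In \emph{FOCS}, 2020.
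\bibitem{ISW} Y.~Ishai, A.~Sahai and D.~Wagner. Private circuits: securing hardware against probing attacks. In \emph{CRYPTO}, 2003.
\bibitem{JJR} A.~Jalali, C.~Johnson and P.~Ravikumar. On learning discrete graphical models using greedy methods. In \emph{NIPS}, 2011. arXiv:1107.3258.
\bibitem{JSVLM} A.~Jayakumar, S.~Shukla, M.~Vuffray, A.~Y.~Lokhov and S.~Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
\bibitem{KKKS} S.~Kakade, A.~T.~Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NIPS}, 2011.
\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.
\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. In \emph{NIPS}, 2015.
\bibitem{Montanari} A.~Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 2015.
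\bibitem{RSS} E.~A.~Rakhmanov, E.~B.~Saff and P.~C.~Simeonov. Rational approximation with varying weights II. \emph{Journal of Approximation Theory}, 1998.
\bibitem{RWL} P.~Ravikumar, M.~J.~Wainwright and J.~Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Annals of Statistics}, 2010.
\bibitem{SW} N.~Santhanam and M.~J.~Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 2012.
\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\bibitem{VMLC} M.~Vuffray, S.~Misra, A.~Y.~Lokhov and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{NIPS}, 2016.
\bibitem{Zhang} T.~Zhang. Adaptive forward-backward greedy algorithm for sparse learning with linear models. In \emph{NIPS}, 2008.
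\end{thebibliography}
\normalsize

\appendix

\section{Auxiliary Lemmas for Theorem~\ref{thr:upper}}\label{app:greedy}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $f=f_v$. Flipping $x_v$ changes $f$ by $\beta$, so $|f|\ge\beta/2$ with probability at least $e^{-3\gamma}$. Since $w\ge e^{-C_0\gamma}$ and $|f|\le1$,
\[
N_v\ge\E[wf^{2q+2}]\ge\rho .
\]
H\"older's inequality and $w\le1$ give $N_v\le\E[wf^{2q+2}]^{q/(q+1)}$. Hence
\[
\E_vf^2\ge\E[wf^{2q+2}]^{1/(q+1)}\ge\kappa .
\]

Suppose that $|\Delta_v|\ge\epsilon$. Since $\|\Delta\|_1\le2\gamma$, the vector $b'=(\beta\Delta_j/\Delta_v)_{j\ne v}$ lies in $\Ball$. The function $f'=f_{v,b'}=\beta D/(2\Delta_v)$ satisfies $|f'|\le|D|/(4\gamma)$. Theorem~\ref{thr:general}(b), applied to $\Loss_v$, gives
\[
\E[wf^{2q+1}(f-f')]\le(2q+2)\xi\le\rho/2\le\tfrac12\E[wf^{2q+2}] .
\]
That is, $\E_v[ff']\ge\frac12\E_vf^2$. By Cauchy--Schwarz, $\E_vf'^2\ge\frac14\E_vf^2\ge\kappa/4$. Thus $\E_vD^2\ge4\gamma^2\kappa$.
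\end{proof}

The other two lemmas use the following observations. Neither $f_v$ nor $\xb$ depends on $x_u$. Under $\E_v$, the conditional odds of $x_u=+1$ given the other spins are therefore $e^{2z^*}a(z)/a(-z)$. With $Y=D-\eta(z)$, this means that
\begin{equation}\label{eq:cond}
\E_v[x_u\mid x_{V\setminus u}]=\tanh Y,\qquad|D-Y|\le\tau/2 .
\end{equation}
Also, $\delta\le\tau\rho/4\le\tau N_v/4$. So $\max_j|\E_v[x_u\xb_j]|$ is at least $\tau$ if $v$ is violated, and at most $2\tau$ if it is not.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
By \eqref{eq:cond}, $\mu:=\E_v|\tanh Y|\ge\tau$. Using $Y\tanh Y\ge\tanh^2Y$, we get
\[
\E_v[x_uD]=\E_v[D\tanh Y]\ge\mu^2-\tau\mu/2\ge\tau^2/2 .
\]
Multiplying by $N_v\ge\rho$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
We have $\E_v[D\tanh Y]=\E_v[x_uD]\le2\tau\|\Delta\|_1\le4\gamma\tau$, and so $\E_v[Y\tanh Y]\le5\g\tau$ with $\g=\gamma$. Since $|Y|\le2\gamma+1$,
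\[
Y\tanh Y\ge\frac{Y^2}{1+|Y|}\ge\frac{Y^2}{3\gamma}.
\]
Hence $\E_vY^2\le15\gamma^2\tau$, and $\E_vD^2\le30\gamma^2\tau+\tau^2/2<4\gamma^2\kappa$. Lemma~\ref{lem:curv} now forces $|\Delta_v|<\epsilon$.
\end{proof}

\section{Lemmas on Rational Approximation}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $h=\sqrt{\Lambda/\gamma}\le1$ and $r=e^{-2h}$. Define $\Theta$ by $\Theta(0)=0$ and
\[
\Theta'(\psi)=\frac\gamma r\Big(\cos\psi+\sqrt{\cos^2\psi+4h^2}\Big)+K .
\]
Choose $K\in[6\gamma h,6\gamma h+1]$ so that the mean $k_0$ of $\Theta'$ over a period is an integer. The mean of $|\cos\psi|$ is $2/\pi$, so
\[
k_0\le\gamma e^{2h}(2/\pi+2h)+K\le\tfrac2\pi\gamma+C\sqrt{\gamma\Lambda}.
\]
On the strip $|\im\psi|\le h$ we have $|\im\cos\psi|\le\sinh h<2h$, so the principal square root is analytic there. The formula $(\re\sqrt\zeta)^2=(|\zeta|+\re\zeta)/2$ shows that its real part is at least $|\re\cos\psi|$. Thus, on the strip,
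\begin{equation}\label{eq:strip}
\re\Theta'\ge K,\qquad|\Theta'|\le C\gamma .
\end{equation}

For $j=1,\ldots,k_0$, let $\psi_j=\Theta^{-1}(2\pi j)$ and $w_j=re^{i\psi_j}$. Set
\[
a(z)=4^{-k_0}\prod_j\big(1-2w_jz/\gamma+w_j^2\big).
\]
The bound $\sum_i|a_i|\le1$ is immediate. Since $\Theta$ is odd, the $w_j$ are closed under conjugation. So $a$ is real, and
\begin{equation}\label{eq:aprod}
a(\gamma\cos\phi)=4^{-k_0}\exp\Big\{2\re\sum_jG_\phi(\psi_j)\Big\},\qquad G_\phi(\psi)=\log\big(1-re^{i(\psi+\phi)}\big).
\end{equation}
The function $G_\phi$ is analytic on the strip, where $|G_\phi|\le\sum_{l\ge1}e^{-lh}\le1/h$.

Poisson summation for the $k_0$-periodic function $s\mapsto G_\phi(\Theta^{-1}(2\pi s))$ gives
\[
\sum_jG_\phi(\psi_j)=\sum_{m\in\mathbb{Z}}\frac1{2\pi}\int_0^{2\pi}G_\phi\,\Theta'\,e^{im\Theta}\,d\psi .
\]
For $m\ne0$, shift the contour to $\im\psi=h\operatorname{sign}(m)$. By \eqref{eq:strip}, $|e^{im\Theta}|\le e^{-|m|Kh}\le e^{-6|m|\Lambda}$ there. Since $\Lambda\ge\log\gamma$, these terms sum to at most $C\gamma h^{-1}e^{-6\Lambda}\le e^{-\Lambda}/2$ in magnitude.

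The term $m=0$ is
\[
I(\phi)=-\sum_{l\ge1}\frac{r^l}{l}\,c_l\,e^{il\phi},\qquad c_l=\frac1{2\pi}\int_0^{2\pi}\Theta'e^{il\psi}\,d\psi .
\]
The function $\Theta'-(\gamma/r)\cos\psi$ has period $\pi$. Hence $c_1=\gamma/(2r)$, and $c_l=0$ for odd $l\ge3$. It follows that $I(\phi+\pi)-I(\phi)=\gamma e^{i\phi}$. With \eqref{eq:aprod}, this proves the bound on the ratio. Finally, $|I|\le C\gamma$ by Cauchy--Schwarz and Parseval, which gives $a\ge e^{-C\gamma}$.
\end{proof}

\begin{lemma}[Degree Lower Bound]\label{lem:degree}
Let $\Gamma\ge2$. Let $A,B$ be real polynomials of degree at most $k$, not both zero, with $\frac14Ae^{2z}\le B\le4Ae^{2z}$ on $[-\Gamma,\Gamma]$. Then $k\ge\frac2\pi\Gamma-C_1\log\Gamma$, for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
The hypothesis forces $A,B>0$ outside a finite subset of the interval, and there $|\log(B/A)-2z|\le\log4$. Put $z=\Gamma\cos\phi$ and $r=1-1/\Gamma$. Define
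\[
g(\phi)=\re\frac{re^{i\phi}}{1+r^2e^{2i\phi}}=\sum_{l\text{ odd}}(-1)^{(l-1)/2}r^l\cos l\phi,\qquad[F]=\frac1\pi\int_0^{2\pi}Fg\,d\phi .
\]
Then $[1]=0$, $[2z]=2\Gamma r$, and $\int|g|\le\int|1+r^2e^{2i\phi}|^{-1}\le C\log\Gamma$.

Any $\zeta\in\mathbb{C}$ can be written as $(w+w^{-1})/2$ with $0<|w|\le1$. Then, in $L^2$,
\[
\log|\cos\phi-\zeta|=-\log|2w|-2\sum_{l\ge1}\frac{\re w^l}{l}\cos l\phi .
\]
So $[\log|\cos\phi-\zeta|]=-2\re\arctan(rw)$. This is at most $\pi/2$ in magnitude, because $|\re\arctan|\le\pi/4$ on the unit disc. The polynomials $A$ and $B$ have at most $2k$ linear factors in all. Therefore $2\Gamma r\le\pi k+C\log\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
For each $t$, choose $J$ with $e^J$ rational and $tJ\in[\Gamma,\Gamma+1]$. Let $Z_t$ be the set of values of $z=J\sum_iy_i$. We seek $\rho_\pm\ge0$ on $Z_t$, not both zero, such that
\begin{equation}\label{eq:lp}
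2^{-x}\sum_z\rho_+(z)e^{xz}F(z)=2^{x}\sum_z\rho_-(z)e^{xz}F(z)
\end{equation}
for $x=\pm1$ and all polynomials $F$ of degree at most $k$.

Gordan's alternative states that a real matrix has a nonzero nonnegative null vector unless some combination of its rows is strictly positive. So if \eqref{eq:lp} has no such solution, there are polynomials $A,B$ of degree at most $k$ with
\[
-\tfrac12Ae^z+2Be^{-z}>0\quad\text{and}\quad2Ae^z-\tfrac12Be^{-z}>0\qquad\text{on }Z_t .
\]
Equivalently, $\frac14Ae^{2z}<B<4Ae^{2z}$ on $Z_t$. Suppose that this happens for infinitely many $t$. Normalize the coefficient vector of $(A,B)$ and pass to a convergent subsequence. The grids become dense in $[-\Gamma,\Gamma]$, so the limit contradicts Lemma~\ref{lem:degree}.

Hence \eqref{eq:lp} is solvable for all large $t$. Taking $F=1$ shows that both $\rho_\pm$ are nonzero. In the basis $F=(z/J)^l$ the system is rational, so we may take $\rho_\pm$ rational. Define $\pi_s$ by spreading $\rho_s(z)$ evenly over the vectors $y$ with $J\sum_iy_i=z$, and clear denominators by a common factor. The average of $y^S$ over such a level set is a polynomial in $z$ of degree at most $|S|$. The claim now follows from \eqref{eq:lp}.
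\end{proof}

\section{Auxiliary Lemmas for Theorem~\ref{thr:lower}}\label{app:gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Identify spins with bits. We may assume that gates have fan-in at most two and that every input feeds some gate. Describe the accepting computations by equations of degree at most two over $\mathbb{F}_2$. The \emph{private} variables are a copy of $y$, the bits of $\omega$, and the gate values. Each $y_i$ itself occurs only in the equation that ties it to its copy.

Replace every private variable by the sum of $2k+1$ new bits, called its shares. Each equation expands as $U_1+\cdots+U_M=0$, where each $U_l$ is a constant, a coordinate of $y$, or a product of at most two shares. Pad with zero terms so that $M>k$. For each equation, introduce a new bit $f_{ll'}$ for each edge of the complete graph on $\{1,\ldots,M\}$. Replace the equation by the $M$ \emph{constraints}
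\[
U_l+\sum_{l'\ne l}f_{ll'}=0,\qquad l=1,\ldots,M .
\]
The graph is connected, so these are solvable exactly when $\sum_lU_l=0$. The number of solutions is then independent of the $U_l$. Thus every accepted $(y,\omega)$ has the same number of extensions.

Fix an accepted $(y,\omega)$, a uniformly random extension, and at most $k$ constraints. These constraints contain at most $2k$ shares, which are therefore independent and uniform. Now condition on all shares. In each complete graph, the chosen constraints form a proper subset $I$ of the vertices. Any assignment to the edges meeting $I$ that satisfies the constraints in $I$ extends to a full solution, because the remaining graph is connected and has the right total parity. A projection of the uniform law on an affine space is uniform on its image. So these edges are uniform subject to the constraints in $I$, independently for different equations. This describes the joint law of the bits in the chosen constraints. It does not depend on $\omega$, and it depends on at most one coordinate of $y$ per constraint.

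Finally, for each constraint $c$ and each assignment $\zeta$ to its bits that satisfies it, add an indicator $\iota_{c,\zeta}\in\{0,1\}$. The cell of $c$ consists of its bits and its indicators. Let $d(c,\zeta)$ be the number of bits of $c$ that differ from $\zeta$, and put
\[
P=4\sum_c\Big\{\Big(\sum_\zeta\iota_{c,\zeta}-1\Big)^2+\sum_\zeta\iota_{c,\zeta}\,d(c,\zeta)\Big\}.
\]
In $\pm1$ variables this is a quadratic with polynomially bounded integer coefficients, and it satisfies (a). Its zeros correspond bijectively to the solutions of the constraints, and at a zero each cell is determined by its bits. This proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $L$ be odd. Take $\ell=6L(r+1)$ layers of $L$ spins each, with no fields. Put the coupling $\lambda/L$ on every pair of spins in consecutive layers. If $M_i$ is the average of layer $i$, then $Q\propto\exp(\lambda L\sum_iM_iM_{i+1})$. Choose one terminal in each of the layers $6L,12L,\ldots,6rL$. Assign to each spin a terminal in a nearest such layer.

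Call a configuration \emph{good} if $M_iM_{i+1}\ge3/4$ for all $i$. In a good configuration, all $M_i$ have the same sign and magnitude at least $3/4$. Let $Q'$ be $Q$ with the couplings between layers $i$ and $i+1$ removed. All moments of $Q'$ are nonnegative, as one sees by expanding the exponential. So under $Q'$, these two layers are entirely $+1$ with probability at least $4^{-L}$. Consequently,
\[
Q(M_iM_{i+1}<3/4)\le\frac{e^{3\lambda L/4}}{4^{-L}e^{\lambda L}}\le2^{-L}.
\]

For $s=\pm1$, define the \emph{$s$-chain} as follows. Its steps alternately update all odd layers and all even layers. A spin with local field $h$ is set to $s$ with probability $\frac12(1+\tanh\max\{sh,\lambda/2\})$, using a fresh uniform variable. Let $Q_s$ be the law after $L$ steps from the constant configuration $s$.

After $L$ steps, a spin depends only on the uniform variables within $L$ layers of its own. It is at least $3L$ layers away from every terminal other than the one assigned to it. The terminals lie in layers of equal parity, far from the ends, so they have the same law. This proves (b).

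The update probability is Lipschitz in $h$ with constant $2e^{-\lambda}$. Run two $s$-chains with the same uniform variables. If each spin in the fixed layers disagrees with probability at most $\varepsilon$, then each updated spin disagrees with probability at most $8\lambda e^{-\lambda}\varepsilon\le\varepsilon/2$. From any two starting points, the chains therefore agree after $L$ steps except with probability $\ell L2^{1-L}$.

Now draw $X^0$ from $Q$, and let $s$ be the sign of $M_1(X^0)$, which is uniform. Run $L$ steps of the exact alternating Gibbs sampler for $Q$, with the same uniform variables. Each $X^j$ has law $Q$, so all of them are good except with probability $(L+1)\ell2^{-L}$. In that case they all have sign $s$, since each step leaves half the layers unchanged. The truncation at $\lambda/2$ is then never active, and the trajectory is that of the $s$-chain started at $X^0$.

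We have thus coupled $(\operatorname{sign}M_1(X),X)$, where $X\sim Q$, with $(s,Y)$, where $Y\sim Q_s$ given $s$. They differ with probability at most $4\ell L2^{-L}$, which is below $2^{-N-3}$ for a suitable $L=O(N+\log r)$. This proves (a).

The coupling also shows that the moments of $Q_s$ are within $2^{-N-1}$ of those of $Q(\cdot\mid sM_1>0)$. The latter can be computed to within $2^{-N-1}$ by dynamic programming over the layer sums, each of which takes $L+1$ values. This proves (c).
\end{proof}

\end{document}
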